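\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\setb}{{\{0,1\}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\s}[1]{{#1}^{(s)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\len}{len}

\title{The Error Rate of Learning a Classifier from Similarity Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cH\subseteq\setb^X$ be a hypothesis space of finite VC-dimension. A learner
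sees $m$ pairs of points drawn from an unknown distribution, and is told only
whether an unknown $h\in\cH$ gives the two points of each pair the same label.
It must return a classifier $f\in\setb^X$, not necessarily in $\cH$, which is
tested on the same question for a new pair. We show that the minimax expected
error is $(\kappa(\cH)+o(1))\ln m/m$, where the integer $\kappa(\cH)$ is the
number of independent thresholds that $\cH$ contains. The rate $O(1/m)$, which
class labels always give, is attained if and only if $\cH$ has finite
Littlestone dimension.
\end{abstract}

\section{Introduction}
A teacher who sorts photographs into two piles can train us in two ways. She may
name the pile of each photograph, giving us \emph{class} labels. Or she may hold
up two photographs at a time and say whether they belong together, giving us
\emph{similarity} labels. In both cases we hope to end up able to sort
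photographs ourselves. In this paper we determine what the second kind of
feedback costs.

Herbster, Rubenstein and Townsend~\cite{HRT15} showed that passing from a
hypothesis space of VC-dimension $d$ to its similarity hypothesis space gives a
VC-dimension between $d-1$ and $4.55d$. They concluded that the two kinds of
feedback have comparable sample complexity. Indeed, by their theorem and the
optimal bound of~\cite{HLW94}, one can predict similarity from $m$ labelled pairs
with expected error $O(d/m)$. But the resulting predictor need not be transitive.
It may say that $x$ is like $y$, that $y$ is like $z$ and that $x$ is unlike $z$,
and then it does not sort anything. Empirical risk minimisation does return a
classifier, but its guarantee is only $O(d\ln m/m)$. There is no such dilemma if
the same pairs come with their class labels, since then a classifier with error
$O(d/m)$ can always be found.

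In Theorem~\ref{thm:main} we close this gap for every hypothesis space, and we
find the leading constant. If the Littlestone dimension is finite, the logarithm
can be removed. In every other case the best possible error of a classifier is
$(\kappa+o(1))\ln m/m$ for a positive integer $\kappa$, the largest number of
arbitrarily long chains of points on which the hypotheses act as independent
thresholds. For halfspaces in $\mathbb{R}^p$, for instance, $\kappa=p$. Most of
the work is in the upper bound. The usual counting argument gives the exponent of
the growth function in place of $\kappa$, and that exponent can be arbitrarily
large when $\kappa=1$.

\subsection*{Related work}
Our starting point is~\cite{HRT15}, which in turn follows the reduction of online
similarity prediction to class prediction in~\cite{GHP13}. Our bound for finite
Littlestone dimension is a randomised form of that reduction. The recovery of a
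clustering or a classifier from pairwise labels is studied in~\cite{PVGH17} for
uniformly random pairs of vertices of a graph, and in~\cite{BSXSS22} for pairs of
independent points. We allow any distribution on pairs, which is the setting
governed by the VC-dimension in~\cite{HRT15}.

The closest results concern logarithmic factors for restricted learners.
Hanneke~\cite{Han16} showed that all consistent learners achieve the rate
$O(1/m)$ exactly when the star number is finite. Bousquet, Hanneke, Moran and
Zhivotovskiy~\cite{BHMZ20} showed that, under a closure condition, some proper
learner achieves it exactly when the dual Helly number is finite. These results
do not determine the coefficient of the logarithm, and our learners are not
required to be proper. Our lower bound applies the missing-point argument
of~\cite{DS14,BHMZ20} to cycles of pairs.

The parameter $\kappa$ is a single-formula version of Shelah's patterns of
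independent orders~\cite{She90}, which Guingona and Hill~\cite{GH15} relate to
op-dimension. In the upper bound, Lemma~\ref{lem:search} adapts the block
recursion of Marcus and Tardos~\cite{MT04}, which was extended to higher
dimensions in~\cite{KM07}. Measuring progress by the growth of a minimum cut is
an idea familiar from flow augmentation~\cite{KKPW21}, and the use of mutual
information to study learning curves goes back at least to~\cite{HKS94}.

\section{The error rate of learning from similarity labels}
A \emph{classifier} is a function $f\in\setb^X$, and a hypothesis space $\cH$ is
a nonempty set of classifiers. As in~\cite{HRT15} we write
$\s{f}(x,y):=\one[f(x)=f(y)]$ and $\s{\cH}:=\{\s{h}:h\in\cH\}$. We denote the
VC-dimension by $d(\cH)$ and the Littlestone dimension by $L(\cH)$. The latter is
the optimal mistake bound for online prediction of class labels~\cite{Lit88}. We
put $[n]:=\{1,\dots,n\}$.

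Let $h\in\cH$ be a target and let $D$ be a distribution on $X\times X$. To avoid
questions of measurability, $D$ always has countable support. A learner receives
$m$ independent pairs from $D$, labelled by $\s{h}$, and returns a classifier
$f$, possibly at random. We define
\[
\err(f):=D\{e:\s{f}(e)\ne\s{h}(e)\},\qquad
R_m(\cH):=\inf_{\text{learner}}\ \sup_{h,D}\ \E\,\err(f).
\]

A \emph{$(k,N)$-grid} for $\cH$ consists of $k$ chains of points
$x_{i,1},\dots,x_{i,N}$, for $i\in[k]$, such that for each
$t\in\{0,\dots,N\}^k$ some $h_t\in\cH$ satisfies
\[
h_t(x_{i,j})=\one[j\le t_i]\qquad\text{for all } i\in[k],\ j\in[N].
\]
The \emph{grid dimension} $\kappa(\cH)$ is the largest $k\ge0$ such that $\cH$ has
a $(k,N)$-grid for every $N$. A $(k,1)$-grid is a shattered set, so
$\kappa(\cH)\le d(\cH)$. By a theorem of Shelah~\cite{She90} (see
also~\cite{ALMM19}), a space contains arbitrarily many thresholds if and only if
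its Littlestone dimension is infinite. That is, $\kappa(\cH)=0$ if and only if
$L(\cH)<\infty$.

We use four known facts about a space $\cG$ of VC-dimension at most $d$. The
letter $C$ denotes a constant depending only on $d$, whose value may change.
\begin{itemize}
\item[(V1)] $\cG$ has at most $(n+1)^d$ restrictions to $n$ points~\cite{Sau72}.
Dually, $n$ members of $\cG$ divide $X$ into at most $(n+1)^C$
cells~\cite{Ass83}. It follows that the majorities of three members of $\cG$ form
a space of VC-dimension at most $C$, and that so do the subsets
$\{f:f(x)\ne f(y)\}$ of $\cG$. Also $d(\s{\cG})\le4.55d$~\cite{HRT15}.
\item[(V2)] Regard $\cG$ as a family of sets, and draw $n\ge2$ independent points
from any distribution. With probability at least $1-n^{-2}$, every member that
avoids these points has measure at most $C\ln n/n$~\cite{HW87,BEHW89}.
\item[(V3)] For any distribution on $X$ and $0<r\le1/2$ there is an
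\emph{$r$-cover} of size at most $r^{-C}$. This is a subset of $\cG$ such that
every member of $\cG$ differs from one of its elements on a set of measure at
most $r$~\cite{Dud78}.
\item[(V4)] Run a fixed rule that returns a consistent member of $\cG$ on three
independent samples of size $n$, labelled by a target in $\cG$. The majority of
the three outputs misclassifies a new point with probability at most
$C/n$~\cite{AHLZ24}.
\end{itemize}

Our main result is the following.
\begin{theorem}\label{thm:main}
For every hypothesis space $\cH$ with $d(\cH)<\infty$,
\[
\lim_{m\to\infty}\frac{m\,R_m(\cH)}{\ln m}=\kappa(\cH).
\]
If $\kappa(\cH)=0$ then $R_m(\cH)\le 3L(\cH)/m$ for all $m$. In particular,
$R_m(\cH)=O(1/m)$ if and only if $L(\cH)<\infty$.
\end{theorem}

We first prove the lower bound and the statement about $\kappa=0$. For the upper
bound, the learner uses a small part of its sample to write down about
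$m^{\kappa}$ classifiers, one of which has error much smaller than $\ln m/m$. It
uses the rest of the sample to choose among them. The list comes from a statement
about cuts in weighted graphs, Proposition~\ref{prop:list}.

\subsection{The lower bound}
Suppose $k:=\kappa(\cH)\ge1$. Fix $0<\delta<1$, put
$N:=\lceil m/((1-\delta)k\ln m)\rceil$, and take a $(k,N+1)$-grid. In chain $i$,
call $(x_{i,j},x_{i,j+1})$ the $j$th \emph{link} and call $(x_{i,1},x_{i,N+1})$
the \emph{closing pair}. Choose $t$ uniformly from $[N]^k$. Let the target be
$h_t$, and let $D$ be uniform on the closing pairs and on all links except link
$t_i$ of each chain $i$. Each of these pairs has mass $p:=1/(kN)$.

Whatever $t$ is, the sampled links are labelled $1$ and the sampled closing pairs
are labelled $0$. So, given the sample, $t_i$ is uniform on the $Y_i$ unseen links
of chain $i$. Any classifier either errs on the closing pair of chain $i$ or
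separates the ends of some link. In the second case it errs on the first such
link, unless that is link $t_i$. Its expected error given the sample is therefore
at least $p\sum_i(1-1/Y_i)$.

Given $t$, the variable $Y_i-1$ is a sum of $N-1$ pairwise negatively correlated
indicators, with mean $(N-1)(1-p)^m=m^{\delta-o(1)}$. By Chebyshev's inequality
$\E[1/Y_i]\to0$. Hence
\[
R_m(\cH)\ge(1-o(1))kp=(1-\delta-o(1))\,\frac{k\ln m}{m},
\]
and we let $\delta\to0$.

\subsection{Finite Littlestone dimension}
Let $L:=L(\cH)<\infty$, and take a deterministic online algorithm for class labels
with mistake bound $L$. Following~\cite{GHP13}, we keep a weighted pool of copies
of this algorithm, starting from one copy of weight $1$. Each copy has a current
classifier $f$. When $\s{f}$ is wrong on the next pair $(x,y)$, we replace the copy
by two, each with a quarter of its weight. One is given the example $(x,1-f(x))$
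and the other is given $(y,1-f(y))$.

One of these two examples is labelled correctly and is a mistake of $f$. So there
is always a copy that has received only correct examples, all of them mistakes.
Its weight is at least $4^{-L}$. If $p_j$ is the fraction of the weight that errs
in round $j$, then that round multiplies the total weight by $1-p_j/2$. Thus
$\sum_jp_j\le2L\ln4\le3L$. The learner picks $j$ uniformly from $[m]$, picks a copy
in proportion to the weights just before round $j$, and returns its classifier.
Its expected error is $\E\sum_jp_j/m\le3L/m$.

\subsection{Searching along sequences}
The grid dimension enters the upper bound only through the next lemma. Given a
binary sequence $y_1,\dots,y_{n'}$, put $y_0:=1$ and $y_j:=0$ for $j>n'$. A
\emph{descent} is an index $t$ with $y_t=1$ and $y_{t+1}=0$.

\begin{lemma}\label{lem:search}
Fix integers $k\ge0$ and $N,T,B\ge1$, and fix $\beta>0$. For each $n\ge1$ there is
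a rule $\tau$, selecting a descent of every binary sequence of length at most $n$,
with the following property. Suppose that $\cH$ has no $(k+1,N)$-grid and that
$\mathbf z_1,\dots,\mathbf z_T$ are sequences of at most $n$ points. As $h$ ranges
over the members of $\cH$ that change value at most $B$ times along each
$\mathbf z_i$, the tuple
\[
\bigl(\tau(h(\mathbf z_1)),\dots,\tau(h(\mathbf z_T))\bigr)
\]
takes $O(n^{k+\beta})$ values. The implied constant depends only on
$k,N,T,B,\beta$.
\end{lemma}

\begin{proof}
Choose an integer $Q\ge2$ with $N^T\le Q^{\beta/2}$, and let $q$ be least with
$Q^q>n$. The rule starts with the interval $[0,Q^q]$. In each of $q$ rounds it
divides the current interval into $Q$ equal parts, and keeps the first part whose
left end has value $1$ and whose right end has value $0$. The resulting descent is
described by a word in $[Q]^q$.

Call a round \emph{clean} if the $Q+1$ values inspected change only once. Every
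other round discards a part in which the sequence changes value, so there are at
most $B+2$ unclean rounds for each $\mathbf z_i$. Fix the unclean rounds, and the
letters chosen in them, for all $i$. This can be done in at most
$(qQ+1)^{(B+2)T}$ ways. Let $Y$ be the set of $T$-tuples of words produced by the
hypotheses that fit this choice.

A \emph{$j$-box} in a set of tuples of words consists of $j$ distinct coordinates
$i$, each with a word $u_i$ and a set $A_i$ of $N+1$ letters, with the following
property. For every choice of letters $a_i\in A_i$, the set contains a tuple whose
$i$th word begins with $u_ia_i$ for each of these $j$ coordinates. Every nonempty
set has a $0$-box.

The set $Y$ has no $(k+1)$-box. For suppose it has one. At least two letters occur
in round $|u_i|+1$ of coordinate $i$, so this round is clean. Write
$A_i=\{\alpha_0<\dots<\alpha_N\}$, and consider the left ends of parts
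$\alpha_1,\dots,\alpha_N$ of the interval described by $u_i$. A hypothesis whose
word begins with $u_i\alpha_t$ has value $1$ at exactly the first $t$ of these
positions. Each position takes both values, so it belongs to $\mathbf z_i$ and not
to the padding. The points at these positions form a $(k+1,N)$-grid, a
contradiction.

Let $c_j(q)$ be the largest size of a set with no $(j+1)$-box, whose tuples have
at most $T$ coordinates and whose words have length $q$. Then $c_{-1}(q)=0$ and
$c_j(0)\le1$. We claim that for $j\ge0$,
\begin{equation}\label{eq:rec}
c_j(q+1)\le N^Tc_j(q)+Q^T\cdot T\,Q^q\,2^Q\,c_{j-1}(q).
\end{equation}
Given such a set with words of length $q+1$, delete the last letter of every word.
At most $c_j(q)$ shortened tuples remain. Call one of them \emph{wide} if, in some
coordinate $i$, its extensions use a set $A$ of $N+1$ last letters. A tuple that
is not wide has at most $N^T$ extensions, and a wide one has at most $Q^T$. Sort
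the wide tuples into at most $TQ^q2^Q$ groups according to $i$, the $i$th word $u$
and the set $A$. After coordinate $i$ is removed a group has no $j$-box, since
adding $(i,u,A)$ would give a $(j+1)$-box in the original set. So each group has
at most $c_{j-1}(q)$ members, which proves~\eqref{eq:rec}.

Induction on $j$ in~\eqref{eq:rec} gives $c_j(q)=O\bigl((q+1)^j(N^TQ^j)^q\bigr)$.
The number of values in the lemma is thus at most $Q^{(k+\beta/2)q}$ times a
polynomial in $q$. Since $Q^q\le Qn$, this is $O(n^{k+\beta})$.
\end{proof}

\subsection{A short list of cuts}
In this subsection $X$ is finite, $\cG\subseteq\setb^X$ has VC-dimension at most
$d$, and $\cH\subseteq\setb^X$ has no $(k+1,N)$-grid. An \emph{edge} is an
unordered pair of distinct points, and each edge $e$ has a weight $w(e)\ge0$. We
write $\partial f$ for the set of edges \emph{cut} by $f$, that is, the edges
whose ends get different values. For a weight function $\pi$ on points, $|\pi|$ is
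its total weight and $\pi(f\ne g)$ is the weight of the points where $f$ and $g$
differ.

A random pair $(g,\tilde g)\in\cG\times\cH$ is \emph{admissible} if, with
probability one,
\[
w(\partial g)\le1\qquad\text{and}\qquad
w\{e:\ g\ne\tilde g\text{ at an end of }e\}\le1 .
\]
On a first reading one may take $g=\tilde g$.

\begin{proposition}\label{prop:list}
For each $0<\eps<1$ there is $W_0=W_0(\eps,d,k,N)$ such that the following holds
for all $W\ge W_0$. Suppose that the edges have total weight at most $W$, that
$\pi_0$ is a weight function on points with $|\pi_0|\le1$, and that $(g,\tilde g)$
is admissible. Then there is a fixed list $\cL$ of at most $W^{k+\eps}$
classifiers with
\[
\E\min_{f\in\cL}\bigl[w(\partial f\setminus\partial g)+\pi_0(f\ne g)\bigr]\le\eps .
\]
\end{proposition}

Note that $f$ is not charged for edges that only $g$ cuts. The part of
$\partial g$ that $f$ must keep is the part that flows are forced to cross, and we
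shall locate it by searching along the paths of those flows.

A \emph{network} $\cN=(E,b)$ consists of a set $E$ of edges and a weight
$b(z,c)\ge0$ for each \emph{pin} $(z,c)\in X\times\setb$. A classifier $f$
\emph{violates} this pin if $f(z)\ne c$, and $b(f)$ is the total weight of the
pins it violates. For $V\subseteq X$ let
\[
\val(\cN,V):=\min_f\Bigl[w\{e\in E\cap\partial f:e\subseteq V\}
+\sum_{z\in V}b(z,1-f(z))\Bigr],
\]
and let $\val(\cN):=\val(\cN,X)$.

A \emph{split} of $\cN$ is a tuple $(U,S,\pi,\hat g)$. Here $U\subseteq X$, the set
$S\subseteq E$ contains all edges of $E$ with exactly one end in $U$, the weight
$\pi(z)$ is at least the total weight of the edges of $S$ at $z$, and $\hat g$ is
a classifier. The split produces a network $\cN'=(E\setminus S,b')$, in which
$\pi(z)$ has been added to the weight of each pin $(z,\hat g(z))$. Thus
\begin{equation}\label{eq:split}
b'(g)=b(g)+\pi(\hat g\ne g),\qquad
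\val(\cN')=\val(\cN',U)+\val(\cN',X\setminus U).
\end{equation}
The next lemma says that about $k\log_2(1/\eta)$ bits of information on
$(g,\tilde g)$ are enough to confine the value of a network to an $\eta$-fraction
of its points.

\begin{lemma}\label{lem:step}
For each $0<\gamma<1$ there is $\eta_0=\eta_0(\gamma,d,k,N)>0$ such that the
following holds for $0<\eta<\eta_0$. Let $\cN=(E,b)$ be a network and let
$(g,\tilde g)$ be admissible. Then there are a finitely valued random variable
$\omega$, independent of $(g,\tilde g)$, and a split of $\cN$ determined by
$(g,\tilde g,\omega)$, which takes at most $\eta^{-k-\gamma}$ values for each
$\omega$ and satisfies
\begin{itemize}
\item[(i)] $\Prb(z\in U)\le\eta$ for every $z\in X$;
\item[(ii)] $\E\,\pi(\hat g\ne g)\le\gamma$;
\item[(iii)] $\val(\cN)\le\E\bigl[\val(\cN',U)+w(S\cap\partial g)+2b(g)\bigr]+\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
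Put $\delta:=\gamma/7$, and let $0<\beta\le1/3$ be small in terms of $\gamma,d,k$.
Terms $o(1)$ tend to zero with $\eta$, at a rate depending only on $\gamma,d,k,N$.

\smallskip\noindent\emph{Step 1: a flow.}
Join a source to each $z$ with capacity $b(z,1)$, join each $z$ to a sink with
capacity $b(z,0)$, and give each $e\in E$ capacity $w(e)$. The minimum cut is
$\val(\cN)$. Decompose a maximum flow into paths, and scale it down if necessary.
We obtain weights $J(P)$ on simple paths $P$ in $(X,E)$, one-point paths included,
of total weight $|J|=\min\{\val(\cN),1\}$. The paths through $e$ have weight at
most $w(e)$, those starting at $z$ have weight at most $b(z,1)$, and those ending
at $z$ have weight at most $b(z,0)$. If $|J|=0$ we take $U=S=\emptyset$ and
$\pi=0$, so assume $|J|>0$.

Call a path \emph{correct} if $g$ is $1$ at its start and $0$ at its end. The
other paths have weight at most $b(g)$. Also $\val(\cN)\le1+b(g)$, so that
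$\val(\cN)\le|J|+b(g)$. Hence
\begin{equation}\label{eq:correct}
\val(\cN)\le J(\text{correct paths})+2b(g).
\end{equation}
Define a pseudometric by $\rho(x,y):=\Prb(g(x)\ne g(y))$, and let $\len(P)$ be the
sum of $\rho$ over the edges of $P$. Put $\ell(z):=\sum_{e\in E,\,e\ni z}w(e)\rho(e)$.
Admissibility gives
\[
\sum_PJ(P)\len(P)\le\sum_ew(e)\rho(e)\le1,\qquad|\ell|\le2 .
\]

\smallskip\noindent\emph{Step 2: two partitions.}
Let $q$ be a large integer, to be chosen in terms of $\beta,\delta,d$. Put
\[
K:=\eta^{-\beta/2},\qquad\lambda:=\lceil\eta^{-\beta/(2q)}\rceil,\qquad
M_j:=\lceil\eta^{-1-\beta}\rceil\lambda^{2j}\quad(0\le j\le q).
\]
For small $\eta$ we have $M_q\le\eta^{-1-3\beta}\le\eta^{-2}$. Draw $M_q$
independent copies of $g$. The values of the first $M_j$ copies partition $X$, and
we write $\Pi_j(z)$ for the cell of $z$. Say that $z$ is \emph{$j$-light} if
$\ell(\Pi_{j+1}(z))\le\ell(\Pi_j(z))/K$.

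By (V1) the last partition has at most $\eta^{-C}$ cells. So the points with
$\ell(\Pi_q(z))<\eta^{C+1}$ have total $\ell$-weight at most $\eta$. Any other
point is $j$-light for at most $\ln(2\eta^{-C-1})/\ln K\le2(C+2)/\beta$ values of
$j$. This bound does not involve $q$. Thus, if $q$ is large and $\eta$ is small,
some $j<q$ satisfies
\begin{equation}\label{eq:light}
\E\,\ell(j\text{-light points})\le\delta .
\end{equation}
Fix this $j$ and put $M:=M_j$. Call the cells of $\Pi_j$ \emph{coarse}, and call
those of $\Pi_{j+1}$ \emph{fine}. A fine cell is \emph{heavy} if its points are
not $j$-light. Each coarse cell contains at most $K$ heavy cells.

Apply (V2) to the sets $\{f\in\cG:f(x)\ne f(y)\}$. With probability $1-o(1)$, all
coarse cells have $\rho$-diameter at most $\Lambda/M$ and all fine cells have
$\rho$-diameter at most $\Lambda/(M\lambda^2)$, where $\Lambda:=C\ln(1/\eta)$. In
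this case call the partitions \emph{regular}. Choose a representative point in
each fine cell. For $f\in\cG$, let $U(f)$ be the union of those coarse cells in
which $f$ is not constant on the representatives of the heavy cells. If the
partitions are not regular, put $U(f):=\emptyset$ instead. For every $z$,
\begin{equation}\label{eq:small}
\Prb(z\in U(g)\mid\text{partitions})\le K\Lambda/M\le\eta .
\end{equation}
An edge $e$ joins different coarse cells with probability at most $M\rho(e)$.
Together with~\eqref{eq:small}, this gives
\begin{equation}\label{eq:perimeter}
\E\,w\{e:e\text{ has exactly one end in }U(g)\}\le2K\Lambda .
\end{equation}

\smallskip\noindent\emph{Step 3: cutting the paths into pieces.}
Let $a:=1/(M\lambda)$, and draw $\theta$ uniformly from $[0,a)$. Lay the edges of
each path end to end, starting at $0$, as half-open intervals of lengths
$\rho(e)$. \emph{Mark} an edge of the path if its interval meets
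$\theta+a\mathbb Z$. This has probability at most $\rho(e)/a$. The
\emph{breakpoints} of the path are its two ends and the ends of its marked edges.
They divide the path into \emph{pieces}. A piece is either a marked edge or an
unmarked subpath of length at most $a$. We say that $f$ \emph{crosses} a piece if
it gives its two ends different values.

We claim that
\begin{equation}\label{eq:capture}
\E\,J\{P:g\text{ crosses an unmarked piece of $P$ not contained in }U(g)\}
\le\delta+o(1).
\end{equation}
Give each piece the weight of its path, and recall that $g$ is independent of
$\theta$ and of the partitions. It crosses a given unmarked piece with probability
at most $a$. Irregular partitions contribute $o(1)$ to~\eqref{eq:capture}. The
first and last pieces of the paths contribute at most $2a$. A piece $I$ meets more
than one coarse cell with probability at most $M\len(I)$, so such pieces
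contribute at most $Ma=1/\lambda$.

Each remaining piece lies in one coarse cell, and each of its ends is an end of a
marked edge. The expected weight of the unmarked pieces that meet a marked edge at
$z$ is at most $\ell(z)/a$. Suppose $g$ crosses a remaining piece whose coarse cell
is not in $U(g)$. Then at one of its ends $z$, either $z$ is $j$-light, or $g$
differs between $z$ and the representative of its fine cell. The first case
contributes at most $a\cdot\delta/a=\delta$, by~\eqref{eq:light}. The second
contributes at most $(2/a)\Lambda/(M\lambda^2)=2\Lambda/\lambda=o(1)$. This
proves~\eqref{eq:capture}.

\smallskip\noindent\emph{Step 4: a message about $g$.}
Let $T$ be a large integer, depending only on $\delta$ and $d$, and let
$B:=\lceil T/\delta\rceil$. Number the breakpoints along each path, and draw a
uniform residue $u$ modulo $B$. The \emph{pivots} of a path are the breakpoints,
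other than its two ends, whose numbers are congruent to $u$. A path of length at
most $B$ has at most $n:=\lceil2B/a\rceil+2=O(\eta^{-1-3\beta})$ pivots.

Call $P$ \emph{usable} if it is correct and $\len(P)\le B$. For such a path, apply
the rule $\tau$ of Lemma~\ref{lem:search} to the values of $g$ on the pivots,
letting the ends of $P$ play the role of the padding. This selects a stretch of at
most $B$ pieces along which $g$ goes from $1$ to $0$. Let $I_P(g)$ be the first
piece of the stretch that $g$ crosses.

Call $P$ \emph{tame} if $g$ changes value at most $B$ times along it and
$g=\tilde g$ on its pivots. As $w(\partial g)\le1$, the paths that fail the first
condition have weight at most $1/B$. An interior point of $P$ is a pivot with
probability at most $1/B$. Charging each interior point where $g\ne\tilde g$ to the
edge that follows it, we see from admissibility that the paths that fail the
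second condition have expected weight at most $1/B$.

Draw $P_1,\dots,P_T$ independently from $J/|J|$. If one of them is not tame, the
\emph{message} is a failure symbol. Otherwise the message says which $P_i$ are
usable, and lists their pieces $I_{P_i}(g)$. In the second case each listed piece
is determined by a number in $[B]$ and by the value of $\tau$ on the pivots of
$P_i$ as labelled by $\tilde g\in\cH$. By Lemma~\ref{lem:search}, once
$\theta,u,P_1,\dots,P_T$ are fixed, the message takes $O(n^{k+\beta})$ values.

For every possible message, draw a classifier from the conditional law of $g$ given
that message and all the random choices made so far. These draws and those choices
together form $\omega$. Only the marks matter about $\theta$, so $\omega$ may be
taken finitely valued. Let $g'$ be the classifier drawn for the actual message.
Given the partitions and $\theta,u,P_1,\dots,P_T$, the law of $g'$ is the law of
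$g$. Therefore~\eqref{eq:small}, \eqref{eq:perimeter} and~\eqref{eq:capture} also
hold with $g'$ in place of $g$.

For fixed $g,\theta,u$, consider the sets
\[
Y_f:=\{P\text{ usable}:f\text{ does not cross }I_P(g)\},\qquad f\in\cG .
\]
They form a family of VC-dimension at most $d(\s{\cG})$. By (V2) we can choose $T$
so that, with probability at least $1-\delta$, every $Y_f$ that avoids
$P_1,\dots,P_T$ has $J(Y_f)\le\delta$. Unless the message is a failure, $g'$ has
the same usable paths $P_i$ and the same selected pieces as $g$, so $Y_{g'}$ avoids
them. A failure has probability at most $2T/(B|J|)$, and always
$J(Y_{g'})\le|J|\le1$. Hence
\begin{equation}\label{eq:predict}
\E\,J(Y_{g'})\le2\delta+2T/B\le4\delta .
\end{equation}

\smallskip\noindent\emph{Step 5: the split.}
Let $U:=U(g')$, so that (i) follows from~\eqref{eq:small}. Let $S$ consist of the
edges of $E$ that are cut by $g'$ or have exactly one end in $U$. Let $\pi(z)$ be
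the weight of the edges of $S$ at $z$, plus the weight of the pieces that have an
end at $z$ and are crossed by $g'$. The pieces crossed by $g'$ have total weight at
most $w(\partial g')\le1$. So by~\eqref{eq:perimeter},
\[
\E|\pi|\le4K\Lambda+4\le\eta^{-\beta}.
\]
Take an $\eta^{2\beta}$-cover of $\cG$ for the distribution $\pi/|\pi|$, as in
(V3), and let $\hat g$ be its element nearest to $g$. If $\pi=0$, take any fixed
$\hat g$. Then $\E\,\pi(\hat g\ne g)\le\eta^\beta=o(1)$, which gives (ii). For fixed
$\omega$ the split is determined by the message and the choice of $\hat g$. It
therefore takes $O(\eta^{-(1+3\beta)(k+\beta)-2C\beta})$ values, and this is at
most $\eta^{-k-\gamma}$ when $\beta$ and then $\eta$ are small enough.

It remains to prove (iii). Call a usable path $P$ \emph{good} if $g'$ crosses
$I:=I_P(g)$, and $I$ is either a marked edge or contained in $U$. Paths of length
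more than $B$ have weight at most $1/B\le\delta$. By~\eqref{eq:capture} for $g'$
and by~\eqref{eq:predict},
\begin{equation}\label{eq:good}
\E\,J(\text{correct paths})\le\E\,J(\text{good paths})+6\delta+o(1).
\end{equation}
Let $f$ attain $\val(\cN',U)$. The good paths for which $I$ contains an edge of
$S\cap\partial g$ have weight at most $w(S\cap\partial g)$. They include those for
which $I$ is a marked edge, since both $g$ and $g'$ cut that edge. For every other
good path, $I$ lies in $U$ and at least one of the following holds:
\begin{itemize}
\item $f$ cuts an edge of $I$ outside $S$;
\item $f\ne g$ at an end of $I$, or at an end of an edge of $S$ on $I$.
\end{itemize}
Indeed, if both failed then $f$ would cut no edge of $I$, and yet it would agree at
both ends of $I$ with $g$, which crosses $I$. A point $z$ plays the role in the
second case for good paths of weight at most $\pi(z)$. If $f(z)\ne g(z)$, then
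either $f$ violates the pin $(z,\hat g(z))$ or $\hat g(z)\ne g(z)$. Consequently
\[
J(\text{good paths})\le w(S\cap\partial g)+\val(\cN',U)+\pi(\hat g\ne g).
\]
Taking expectations and using~\eqref{eq:correct} and~\eqref{eq:good} gives (iii).
\end{proof}

We now apply the lemma repeatedly. The part of the network outside $U$ cannot
simply be discarded, because the new pins may give it a positive value. But any
such value increases the minimum cut, and the minimum cut can never be much larger
than $1$.

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $r_0:=\lceil8/\eps\rceil$, and choose an integer $n>r_0+1$ with
$(k+\eps/2)\,n/(n-r_0-1)<k+\eps$. Put
\[
\gamma:=\eps/(10n^2),\qquad\eta:=W^{-1/(n-r_0-1)} .
\]
By (V3) there is a classifier $\hat g_0$, determined by $g$ and taking at most
$\gamma^{-C}$ values, with $\pi_0(\hat g_0\ne g)\le\gamma$. Let $\cN_0$ contain all
edges, with weight $\pi_0(z)$ on each pin $(z,\hat g_0(z))$ and weight zero on the
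other pins. For $i=1,\dots,n$, apply Lemma~\ref{lem:step} to $\cN_{i-1}$ and to the
conditional law of $(g,\tilde g)$ given the \emph{history}, by which we mean
$\hat g_0$ and the earlier splits. This law is still admissible. We obtain a split
$(U_i,S_i,\pi_i,\hat g_i)$ and a network $\cN_i=(E_i,b_i)$.

There are finitely many possible histories, and we draw the variable $\omega$ for
each of them independently and in advance. When all these variables are fixed, the
number of complete histories that can occur is at most
$\gamma^{-C}\eta^{-(k+\gamma)n}$. For large $W$ this is at most $W^{k+\eps}$.

By (ii) and~\eqref{eq:split}, $\E\,b_i(g)\le(n+1)\gamma$ for all $i$. By (iii)
and~\eqref{eq:split},
\[
\E\val(\cN_i,X\setminus U_i)\le
\E\bigl[\val(\cN_i)-\val(\cN_{i-1})+w(S_i\cap\partial g)\bigr]+(2n+3)\gamma .
\]
The sets $S_1,\dots,S_n,E_n$ are disjoint, and
$\val(\cN_n)\le w(E_n\cap\partial g)+b_n(g)$. Summing over $i$ therefore gives
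\begin{equation}\label{eq:outside}
\sum_{i=1}^n\E\val(\cN_i,X\setminus U_i)\le1+(n+1)\gamma+n(2n+3)\gamma\le2 .
\end{equation}

Say that $z$ \emph{misses} step $i$ if $z\notin U_i$, and let $V_{i,r}$ be the set
of points whose $r$th miss occurs at step $i$. The two ends of an edge of $E_i$
have missed the same steps up to step $i$. Hence
$\val(\cN_i,X\setminus U_i)=\sum_r\val(\cN_i,V_{i,r})$. By~\eqref{eq:outside} we can
fix $r\in[r_0]$ with
\begin{equation}\label{eq:level}
\E\sum_{i=1}^n\val(\cN_i,V_{i,r})\le2/r_0\le\eps/4 .
\end{equation}
Let $V_*$ be the set of points with fewer than $r$ misses. The sets
$V_{1,r},\dots,V_{n,r},V_*$ partition $X$. On $V_{i,r}$ let $f$ attain
$\val(\cN_i,V_{i,r})$. On $V_*$ let $f$ minimise the weight of the violated pins of
$\cN_n$, so that this weight is at most $b_n(g)$. The classifier $f$ depends only
on the complete history. We claim that
\begin{equation}\label{eq:loss}
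w(\partial f\setminus\partial g)+\pi_0(f\ne g)\le
\sum_{i=1}^n\val(\cN_i,V_{i,r})+2b_n(g)+w\{e:e\subseteq V_*\}.
\end{equation}

Put $i(z):=i$ for $z\in V_{i,r}$ and $i(z):=n$ for $z\in V_*$. Let
$\pi_*(z):=\pi_0(z)+\dots+\pi_{i(z)}(z)$, which is the total weight of the pins of
$\cN_{i(z)}$ at $z$. Consider an edge $e=\{x,y\}\in\partial f\setminus\partial g$,
and let $i:=\min\{i(x),i(y)\}$. If $e\in E_i$, then $e$ lies within $V_{i,r}$ or
within $V_*$, and it is counted on the right of~\eqref{eq:loss}. Otherwise $e$ was
deleted at step $i$ or earlier. Then it contributed $w(e)$ to both $\pi_*(x)$ and
$\pi_*(y)$, and $f\ne g$ at one of $x$ and $y$. So the weight of these deleted
edges, plus $\pi_0(f\ne g)$, is at most $\pi_*(f\ne g)$. At a point where $f\ne g$,
every pin is violated by $f$ or by $g$. Thus $\pi_*(f\ne g)$ is at most the pin
terms of $\sum_i\val(\cN_i,V_{i,r})$ plus $2b_n(g)$. This proves~\eqref{eq:loss}.

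A point of $V_*$ lies in at least $n-r_0$ of the sets $U_i$. Since (i) holds
conditionally on each history, $\Prb(z\in V_*)\le2^n\eta^{n-r_0}$. So the last term
of~\eqref{eq:loss} has expectation at most $2^n\eta^{n-r_0}W=2^n\eta$.
With~\eqref{eq:level}, the left side of~\eqref{eq:loss} has expectation at most
$\eps/4+2(n+1)\gamma+2^n\eta$, which is at most $\eps$ for large $W$. Fix values of
the variables $\omega$ for which the conditional expectation is at most $\eps$, and
let $\cL$ be the set of classifiers $f$ that can then occur.
\end{proof}

\subsection{The upper bound}
Let $d:=d(\cH)$ and $k:=\kappa(\cH)$, and choose $N$ so that $\cH$ has no
$(k+1,N)$-grid. Let $\cG$ be the space of majorities of three members of $\cH$.
For any classifier $h_0$, the space $\cG\oplus h_0$ has VC-dimension at most $C$,
where $\oplus$ is addition modulo $2$. Also $\cH\oplus h_0$ has no $(k+1,2N)$-grid.
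Otherwise we could keep $N$ points of each chain on which $h_0$ is constant, and
reverse the chains on which it is $1$, to get a $(k+1,N)$-grid for $\cH$.

\smallskip\noindent\emph{Reduction to a known prior.}
A learner assigns to each sample a Radon probability measure on the compact space
$\setb^X$. In the product of the weak$^*$ topologies the learners form a compact
convex set. When $D$ has finite support, the expected error is a continuous affine
function of the learner. Moreover, moving $D$ by $\xi$ in total variation changes
the expected error by at most $(m+1)\xi$, so such $D$ suffice in the definition of
$R_m$. By the minimax theorem~\cite{Fan53}, $R_m(\cH)$ is the supremum, over
finitely supported priors on such pairs $(h,D)$, of the least expected error of a
learner that knows the prior.

Fix such a prior. Only finitely many points can occur, so we may assume that $X$
is finite. All the estimates below are uniform in the prior. Fix
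$0<\delta,\eps<1/4$ and put $n:=3\lfloor\delta m/3\rfloor$. Divide the sample into
two blocks of size $n$ and a last block of size $m':=m-2n$.

\smallskip\noindent\emph{The first block.}
Let $h_0\in\cH$ be consistent with the similarity labels of this block. Let
$\sigma:X\times X\to\setb$ be the predictor obtained by applying (V4), for the
space $\s{\cH}$, to the three thirds of the block. The learner knows $h_0$ and
$\sigma$.

Next choose one end of each pair in the block by a fair coin. Let $g_1,g_2,g_3$ be
the first members of $\cH$, in some fixed order, that agree with the target $h$ on
the chosen ends in the respective thirds. Let $g$ be their majority and let
$\tilde g:=g_1$. The learner does not know $(g,\tilde g)$, as it depends on class
labels. However, given the block and the coins, it takes at most $(n+1)^d$ values.
For a fresh pair $e$ from $D$, facts (V4) and (V2) give
\begin{align}
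\Prb(\sigma(e)\ne\s{h}(e))+\Prb(g\ne h\text{ at an end of }e)&\le C/n,
\label{eq:sharp}\\
\Prb(\s{h}_0(e)\ne\s{h}(e))+\Prb(\tilde g\ne h\text{ at an end of }e)&\le C\ln n/n.
\label{eq:crude}
\end{align}

\smallskip\noindent\emph{The second block.}
Let $Z_j$ consist of the first block, the coins and the first $j$ labelled pairs
of the second block. By the chain rule for mutual information there is $j<n$,
depending on the prior but not on the sample, such that $Z:=Z_j$ satisfies
\[
\iota:=I\bigl((g,\tilde g);e\mid Z\bigr)\le d\ln(n+1)/n .
\]
Let $\nu$ be the conditional law of $e$ given $Z$. Let $\Prb'$ be the law of
$(Z,g,\tilde g,e)$ obtained by keeping $(Z,g,\tilde g)$ and redrawing $e$ from
$\nu$. The relative entropy of the true law with respect to $\Prb'$ is $\iota$. By
the variational formula for relative entropy, every event $A$ in these variables
and every real $t$ satisfy
\begin{equation}\label{eq:change}
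t\,\Prb(A)\le\iota+\ln\bigl(1+(\exp(t)-1)\Prb'(A)\bigr)
\le\iota+(\exp(t)-1)\,\Prb'(A).
\end{equation}

Let $A_0$ be the event that $\sigma(e)$, $\s{h}_0(e)$ and $\s{g}(e)$ are not all
equal, or that $g\ne\tilde g$ at an end of $e$. Taking $t=-1$ in~\eqref{eq:change}
gives $\Prb'(A_0)\le2\iota+2\Prb(A_0)$. So by~\eqref{eq:sharp}, \eqref{eq:crude} and
(V2) there is $\alpha=C\ln n/n$, with $C\ge1$, such that
\[
\iota\le\alpha,\qquad\Prb'(A_0)\le\alpha,\qquad\Prb(\err(h_0)>\alpha)\le n^{-2}.
\]
Let $\cE$ be the event that $\Prb'(A_0\mid Z,g,\tilde g)\le\alpha/\eps$. By Markov's
inequality it has probability at least $1-\eps$.

\smallskip\noindent\emph{The list.}
Put $F:=2\alpha/\eps$ and $\eps':=\eps\exp(-1/\eps)$. Given $Z$, define weights as
follows. Each pair $e$ of distinct points with $\sigma(e)=\s{h}_0(e)$ contributes
$\nu(e)/F$ to the weight $w$ of the corresponding edge. Each pair with
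$\sigma(e)\ne\s{h}_0(e)$ contributes $\nu(e)/F$ to $\pi_0$ at each of its ends. The
edges have total weight at most $1/F\le m$.

Suppose $\Prb(\cE\mid Z)>0$. Then $|\pi_0|\le1$, and the pair
$(g\oplus h_0,\tilde g\oplus h_0)$, conditioned on $Z$ and $\cE$, is admissible for
the spaces $\cG\oplus h_0$ and $\cH\oplus h_0$. For large $m$ we may apply
Proposition~\ref{prop:list} with $W=m$ and accuracy $\eps'$. Replace each member
$f$ of the resulting list by $f\oplus h_0$, and append $h_0$. This gives a list
$\cL$ of at most $m^{k+\eps'}+1$ classifiers, which the learner can compute from
$Z$ and the prior. If $\Prb(\cE\mid Z)=0$, let $\cL:=\{h_0\}$.

On $\cE$, let $f^*\in\cL$ correspond to the minimiser in the proposition. Off
$\cE$, let $f^*:=h_0$. Let $A_1$ be the event that $\cE$ holds and
$\s{g}(e)=\sigma(e)\ne\s{(f^*)}(e)$. When $A_1$ occurs and $\sigma(e)=\s{h}_0(e)$,
the edge $e$ is cut by $f^*\oplus h_0$ but not by $g\oplus h_0$. When $A_1$ occurs
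and $\sigma(e)\ne\s{h}_0(e)$, we use the fact that $f^*\ne g$ at an end of $e$. The
proposition therefore gives $\Prb'(A_1)\le\eps'F$. Taking $t=1/\eps$
in~\eqref{eq:change},
\[
\Prb(A_1)\le\eps\bigl(\alpha+\exp(1/\eps)\,\eps'F\bigr)=3\eps\alpha .
\]
If $\cE$ holds and $f^*$ errs on $e$, then either $A_1$ occurs or one of $\sigma$
and $\s{g}$ errs on $e$. The complement of $\cE$ contributes at most
$\eps\alpha+n^{-2}$ to the expected error of $f^*$. So by~\eqref{eq:sharp},
\begin{equation}\label{eq:best}
\E\,\err(f^*)\le4\eps\alpha+C/n .
\end{equation}

\smallskip\noindent\emph{The last block.}
Let $\mu(f)$ be the number of mistakes of $\s{f}$ on the last block. The learner
returns a classifier $\hat f\in\cL$ that minimises $\mu$. Condition on $h$, $D$,
the coins and the first two blocks. Each $\mu(f)$ is then binomial, and so
\[
\E\exp\bigl((1-\delta)m'\err(f)-\ln(1/\delta)\mu(f)\bigr)\le1 .
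\]
Sum over $f\in\cL$, keep only the term $f=\hat f$, and apply Jensen's inequality.
Since $\mu(\hat f)\le\mu(f^*)$, removing the conditioning gives
\[
(1-\delta)\,\E\,\err(\hat f)\le\frac{\ln(m^{k+\eps'}+1)}{m'}
+\ln(1/\delta)\,\E\,\err(f^*).
\]
Now $m'\ge(1-2\delta)m$ and $n\sim\delta m$, so~\eqref{eq:best} yields
\[
\limsup_{m\to\infty}\frac{m\,R_m(\cH)}{\ln m}\le
\frac1{1-\delta}\left(\frac{k+\eps'}{1-2\delta}
+\frac{C\eps\ln(1/\delta)}{\delta}\right).
\]
Letting $\eps\to0$ and then $\delta\to0$ completes the proof of
Theorem~\ref{thm:main}.\qed

\section{Discussion}
The grid dimension is often easy to compute. We give its value for some familiar
spaces, and for a family in which it is far below the VC-dimension.

\begin{example}\label{ex:values}
Let $p\ge1$.
\begin{itemize}
\item[(a)] For the $p$-sparse vectors on any domain, $\kappa=0$ and
$R_m\le3p/m$.
\item[(b)] For halfspaces in $\mathbb R^p$, $\kappa=p$. For axis-parallel boxes in
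$\mathbb R^p$, and for unions of $p$ intervals in $\mathbb R$, $\kappa=2p$.
\item[(c)] Let $\cH_p$ consist of the indicators of the sets
$\{(x,\phi(x)):x\le t\}\subseteq\mathbb R^2$, where $t\in\mathbb R$ and $\phi$ is a
polynomial of degree less than $p$. Then $d(\cH_p)\ge p$ and the growth function is
at least $\binom np$, but $\kappa(\cH_p)=1$. Thus $R_m(\cH_p)\sim\ln m/m$ for
every $p$.
\end{itemize}
\end{example}

\begin{proof}
For (a), predicting $0$ on every new point makes at most $p$ mistakes, so
$L\le p$.

For (b), a $(k,N)$-grid exhibits $(N+1)^k$ restrictions to $kN$ points. The three
spaces have growth functions $O(n^p)$, $O(n^{2p})$ and $O(n^{2p})$, which gives the
upper bounds. For halfspaces, place chains on the vertical lines above $p$ affinely
independent points of $\mathbb R^{p-1}$. A hyperplane can meet these lines at any
$p$ heights. For boxes, place one chain on each of the $2p$ coordinate half-axes.
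For intervals, place one chain near each end of $p$ disjoint intervals.

For (c), take $n\ge p$ points with distinct first coordinates, no $p+1$ of which
lie on the graph of a polynomial of degree less than $p$. By interpolation, every
subset of at most $p$ of them is picked out by a hypothesis. This gives the first
two claims. A single polynomial shows that $\kappa\ge1$. Suppose there were a
$(2,p)$-grid. Each of $h_{(p,0)}$ and $h_{(0,p)}$ shares $p$ points with
$h_{(p,p)}$, so all three use the same polynomial. Then $h_{(p,0)}$ and $h_{(0,p)}$
are nested, which contradicts the definition of a grid.
\end{proof}

The lower bound in Theorem~\ref{thm:main} uses only the transitivity of the
output. So the theorem is unchanged if the learner may return a partition of $X$
into any number of parts. The lower bound does use the fact that $D$ is unknown. A
learner that knew $D$ could choose a member of $\s{\cH}$ nearly closest to
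$\sigma$, and would have expected error $O(d/m)$.

The upper bound is asymptotic for each fixed space, and its learner comes from the
minimax theorem, so we make no claim about efficiency. Our proof also depends on
there being two classes, because adding $h_0$ modulo $2$ is what turns dissimilar
pairs into edges that should not be cut. We conjecture that this restriction is
unnecessary: for every space of partitions whose similarity functions have finite
VC-dimension, with any number of parts and with learners that return a partition,
$mR_m/\ln m$ converges to an integer.

\end{document}
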